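\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\Rnn{{\mathbb R}^{n\times n}}
\def\uno{\mathbf 1}
\def\fro{\mathrm{F}}
\def\D{{\mathcal D}}
\newcommand{\hinv}[1]{{#1}^{[-1]}}
\DeclareMathOperator{\cau}{Cauchy}

\begin{document}

\begin{frontmatter}

\title{A short proof of the projector theorem for the recovery of
Cauchy matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which operators $X\mapsto X-MXN^T$ project onto the matrices with entries
$x_i-y_j$? Boito, Fasino and Meini determined these operators and obtained
from them a family of algorithms for Cauchy matrix recovery, with a priori
error bounds. We give a short proof of their characterization, in which
$M$ and $N$ are identified up to an unavoidable reciprocal scaling. One
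rank-one matrix in the kernel of the projector determines the form of both
factors. The identity that proves the converse also describes the
algorithms, and the error bounds in the Frobenius and Chebyshev norms
follow in a few lines, with the same constants.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A Cauchy matrix has entries $1/(x_i-y_j)$. Fast algorithms for such
matrices work with the vectors $x$ and $y$, so it is useful to retrieve
these vectors from the entries, even when the entries are noisy. Taking
reciprocals makes the problem linear, since the matrices with entries
$x_i-y_j$ form a vector space $\D$.

Liesen and Luce \cite{LL} used this linearization to construct two recovery
algorithms, one based on the first row and column of the data and the other
on least squares. Boito, Fasino and Meini \cite{BFM} placed both in a single
family. Their main result on this family has two parts: a characterization
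of the Stein operators $X\mapsto X-MXN^T$ that project onto $\D$
\cite[Thm.~3.1]{BFM}, and a priori error bounds for the corresponding
algorithms \cite[Thm.~3.5]{BFM}. We prove both parts from the definitions.

Some of the ingredients are classical. The space $\D$ is a discrete instance
of the spaces of bivariate functions studied in \cite{LC,RC}. The projectors
in question are Boolean sums of univariate projectors, and the product form
of their remainder is a basic fact of blending interpolation \cite{Gordon}.
Bounding the error of a projector by the best approximation error is
Lebesgue's argument, which is also the one used in \cite{BFM}.

The main simplification is in the harder direction of the characterization,
namely that there are no other projectors of Stein type. The only earlier
proof known to us is in \cite{BFM}. It expands the operator in terms of
$I-M$ and $I-N$, derives a relation with an unknown scalar for every pair of
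indices, eliminates those scalars, and obtains the normalization from a
second expansion. We observe instead that the kernel of the projector
contains a rank-one matrix $ab^T$. After a rescaling, the projector acts on
the matrices $zb^T$ simply as $I-M$, and the form of $M$ can be read off.
For the error bounds we keep the mechanism of \cite{BFM}, but dispense with
the entrywise verification of the algorithm, vectorization and Kronecker
products.

Section~\ref{sec:prelim} recalls the recovery algorithm.
Section~\ref{sec:main} proves the two theorems, and
Section~\ref{sec:constants} evaluates the constants.

\subsection{Notation}

Matrices are real and $n\times n$. We assume $n\ge2$; when $n=1$, the only
projector onto $\D=\R$ is the identity and all recovery errors vanish.
We write $e_i$ for the $i$th coordinate vector and $\uno$ for the vector of
ones. A vector is \emph{constant} if it is a multiple of $\uno$, possibly
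zero. For $u\in\R^n$ we put
$$
   M_u=I-\uno u^T .
$$
The entrywise product is $X\circ Y$, and the entrywise reciprocal is
$\hinv{X}$.

The symbol $\|\cdot\|_p$ denotes the vector $p$-norm and the operator norm it
induces. The symbol $\|X\|_\star$ denotes the $p$-norm of the list of entries
of $X$, with $p=2$ for $\star=\fro$ (Frobenius norm) and $p=\infty$ for
$\star=\max$ (Chebyshev norm). With this pairing of $\star$ and $p$,
\begin{equation}\label{eq:norms}
   \|PXQ^T\|_\star\le\|P\|_p\|Q\|_p\|X\|_\star ,\qquad
   \|X\circ Y\|_\star\le\|X\|_\star\|Y\|_{\max} .
\end{equation}
For the first inequality, apply $P$ to each column of $X$, and then $Q$ to
each row of $PX$. The second holds entry by entry.

\section{Preliminaries on Cauchy points and their recovery}
\label{sec:prelim}

Let
$$
   H(x,y)=x\uno^T-\uno y^T,\qquad \D=\{H(x,y): x,y\in\R^n\}.
$$
If $H(x,y)$ has no zero entries, then $x,y$ are called \emph{Cauchy points}
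and $\cau(x,y)=\hinv{H(x,y)}$.

The space $\D$ is closed under transposition, and
\begin{equation}\label{eq:rankone}
   ab^T\in\D \quad\Longleftrightarrow\quad
   \text{$a$ or $b$ is constant.}
\end{equation}
Indeed, two columns of a matrix in $\D$ differ by a constant vector, while
columns $j$ and $k$ of $ab^T$ differ by $(b_j-b_k)a$. This gives the forward
implication, and the reverse one is part of the definition of $\D$.

The recovery algorithm \cite[Algorithm~3]{BFM} takes a matrix $A$ with no
zero entries and vectors $v,w$ with $v^T\uno=w^T\uno=1$. With $Z=\hinv{A}$,
it computes
\begin{equation}\label{eq:alg}
   y=-Z^Tv,\qquad x=Zw+(w^Ty)\uno=M_vZw .
\end{equation}
It then subtracts the same constant vector from $x$ and $y$. That step does
not change $H(x,y)$, so we ignore it. The choices $v=w=e_1$ and $v=w=\uno/n$
give Algorithms 1 and 2 of \cite{LL}. The output is to be compared with the
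best approximation error
$$
   \mu_\star(A)=\min_{B\in\D}\|\hinv{A}-B\|_\star .
$$

\section{The family of projectors and its error bounds}\label{sec:main}

A linear operator is a projector onto $\D$ if it takes its values in $\D$
and fixes every element of $\D$.

\begin{theorem}\label{thm:proj}
Let $n\ge 2$ and $M,N\in\Rnn$. The operator $\Delta(X)=X-MXN^T$ is a
projector onto $\D$ if and only if, after replacing $(M,N)$ by
$(c^{-1}M,cN)$ for a suitable $c\ne0$, we have
$$
   M=I-\uno v^T,\qquad N=I-\uno w^T,\qquad v^T\uno=w^T\uno=1
$$
for some $v,w\in\R^n$.
\end{theorem}

\begin{proof}
The rescaling does not change $\Delta$. Suppose that $\Delta$ is a projector
onto $\D$, and put $a=Me_1$, $b=Ne_1$. The matrix
$$
   ab^T=e_1e_1^T-\Delta(e_1e_1^T)
$$
lies outside $\D$, because $e_1e_1^T$ does. So neither $a$ nor $b$ is
constant. It also lies in the kernel of $\Delta$, that is,
$(Ma)(Nb)^T=ab^T$. The factors of a rank-one matrix are unique up to
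reciprocal scalars, so after rescaling we have $Ma=a$ and $Nb=b$. Hence
$$
   \Delta(zb^T)=(z-Mz)\,b^T \qquad\text{for all } z\in\R^n .
$$
This matrix is in $\D$, so $z-Mz$ is always constant by \eqref{eq:rankone}.
Thus $I-M=\uno v^T$ for some $v$. As $\Delta$ fixes $\uno b^T$, taking
$z=\uno$ gives $v^T\uno=1$. The same reasoning with
$\Delta(az^T)=a(z-Nz)^T$ gives the claim for $N$.

Conversely, let $v^T\uno=w^T\uno=1$. Adding and subtracting $M_vX$, we get
\begin{equation}\label{eq:split}
   X-M_vXM_w^T=\uno v^TX+M_vXw\uno^T=H(M_vXw,\,-X^Tv)\in\D .
\end{equation}
Since $M_v\uno=M_w\uno=0$, we also have
\begin{equation}\label{eq:kill}
   M_vBM_w^T=0\qquad\text{for all } B\in\D ,
\end{equation}
so the operator fixes every element of $\D$.
\end{proof}

\begin{remark}\rm
The scalar $c$ is not mentioned in \cite[Thm.~3.1]{BFM}, but it cannot be
avoided. The pair $(2M_v,M_w/2)$ defines the same operator as $(M_v,M_w)$,
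yet $2M_v$ has trace $2(n-1)$, whereas every $M_u$ with $u^T\uno=1$ has trace
$n-1$. The statement in \cite{BFM} must therefore be read as a description
of the operator $\Delta$, and this is what Theorem~\ref{thm:proj} gives.
Under the normalization $\mathrm{trace}(M)=n-1$ we have $c=1$, and it holds
literally for $M$ and $N$.
\end{remark}

For $X=Z$, the two arguments of $H$ in \eqref{eq:split} are exactly the
vectors in \eqref{eq:alg}. So we already know that the algorithm applies the
projector to $Z$, and we can pass directly to the bounds of
\cite[Thm.~3.5]{BFM}.

\begin{theorem}\label{thm:error}
Let $A\in\Rnn$ have no zero entries, let $v^T\uno=w^T\uno=1$, and let $x,y$
be given by \eqref{eq:alg}. Put $\alpha_\star=\|M_v\|_p\|M_w\|_p$, where
$p=2$ if $\star=\fro$ and $p=\infty$ if $\star=\max$. Then
\begin{equation}\label{eq:abs}
   \|\hinv{A}-H(x,y)\|_\star\le\alpha_\star\,\mu_\star(A).
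\end{equation}
If, in addition, $x,y$ are Cauchy points and $C=\cau(x,y)$, then
\begin{equation}\label{eq:rel}
\begin{aligned}
   \|A-C\|_\star/\|A\|_\star&\le\alpha_{\max}\,\mu_{\max}(A)\|C\|_{\max},\\
   \|A-C\|_\star/\|C\|_\star&\le\alpha_{\max}\,\mu_{\max}(A)\|A\|_{\max}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $R=\hinv{A}-H(x,y)$. By \eqref{eq:split} and \eqref{eq:kill},
$$
   R=M_v(\hinv{A}-B)M_w^T\qquad\text{for every } B\in\D ,
$$
and the first inequality in \eqref{eq:norms} gives \eqref{eq:abs}. For Cauchy
points we have $R=\hinv{A}-\hinv{C}$, so
$$
   C-A=A\circ C\circ R .
$$
Apply the second inequality in \eqref{eq:norms}, keeping the norm
$\|\cdot\|_\star$ on $A$ or on $C$, and bound $\|R\|_{\max}$ by
\eqref{eq:abs}. This gives the two inequalities in \eqref{eq:rel}.
\end{proof}

\section{A closer look at the constants}\label{sec:constants}

The proofs above do not depend on this section. Rank-one matrices also show
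that the constant in \eqref{eq:abs} is the best possible. To evaluate it in
the Frobenius case we use a known identity: if $P^2=P$ and $P\ne0,I$, then
$\|I-P\|_2=\|P\|_2$; see \cite{Szyld}.

\begin{corollary}\label{cor:constants}
Let $n\ge2$ and $v^T\uno=w^T\uno=1$. Then
$$
   \alpha_\fro=n\|v\|_2\|w\|_2,\qquad
   \alpha_{\max}=\max_i\|e_i-v\|_1\,\max_j\|e_j-w\|_1 .
$$
For each of the two norms, equality holds in \eqref{eq:abs} for some matrix
$A$ with positive entries and $\mu_\star(A)=1$.
\end{corollary}

\begin{proof}
The quoted identity with $P=\uno v^T$ gives $\|M_v\|_2=\sqrt n\,\|v\|_2$.
The rows of $M_v$ are $(e_i-v)^T$, which gives $\|M_v\|_\infty$. The same
holds for $w$.

Choose $s,t$ of unit $p$-norm with $\|M_vs\|_p=\|M_v\|_p$ and
$\|M_wt\|_p=\|M_w\|_p$, and define $A$ by $\hinv{A}=st^T+2\,\uno\uno^T$.
Its entries are positive and $\mu_\star(A)\le\|st^T\|_\star=1$. The residual
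$(M_vs)(M_wt)^T$ has norm $\alpha_\star>0$. By \eqref{eq:abs}, it follows that
$\mu_\star(A)=1$ and that equality holds.
\end{proof}

The triangle inequality now gives the upper bounds of \cite[Cor.~3.7]{BFM},
since $\|e_i-v\|_1\le1+\|v\|_1$ and
$\sqrt n\,\|v\|_2\le1+\sqrt n\,\|v-\uno/n\|_2$. For $v=w=e_1$ we obtain
$\alpha_\fro=n$ and $\alpha_{\max}=4$, as in \cite[Cor.~3.8]{BFM}.

\begin{remark}\rm
For $v=w=\uno/n$ we obtain $\alpha_\fro=1$ and $\alpha_{\max}=(2-2/n)^2$.
This is the smallest possible value of $\alpha_{\max}$. Indeed, if
$v^T\uno=1$ then $v_i\le1/n$ for some $i$, and
$\|e_i-v\|_1\ge2(1-v_i)\ge2-2/n$. Thus the lower bound $4$ stated in
\cite[Remark~3.9]{BFM} should be replaced by $(2-2/n)^2$.
\end{remark}

\end{document}
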